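# Decentralised Multiplex Control Is Near-Optimal for Networks with Jacobian Bounds and Long, Unpredictable Delays

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study networks of possibly under-actuated agents whose couplings are prescribed and subject to independent time-varying delays. The agents are linear, or nonlinear and known only through a compact convex set containing their Jacobians. Suppose that a centralised controller, fully informed about the past and the present, attains peak gain $\gamma$ with bounded effort for all delays up to an explicit threshold. The threshold depends on these bounds and on a tolerance $\varepsilon$, but not on the network size or topology. We prove that a multiplex protocol in which each agent measures only its own state then attains gain $(1+\varepsilon)^2\gamma$ for all bounded delays. The protocol also gives exponential convergence and rejects matched polynomial disturbances of any prescribed degree. This yields a convex, necessary and sufficient condition for the existence of scalable protocols with delay-independent gain and effort. For known nonlinear agents under sampled output feedback, we prove a counterpart for bounds from rest, assuming that one centralised controller handles all bounded delays and returns the network to rest.

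**Index Terms:** Large-scale systems, Decentralised control, Multiplex networks, Time delays, Disturbance propagation

## I. INTRODUCTION

A large network should reject the disturbances it can model and keep the others from growing as they spread. *Scalability* expresses this through error bounds that are uniform in the number of agents. Xie and Russo [1] showed that a multiplex architecture of integral layers achieves scalability in the presence of delays, under an agent-by-agent contraction condition. Their disturbance gain does not depend on the delay bound.

When such a condition fails, the designer does not know why. The norm may be badly chosen, the architecture may be too simple, or the agents may need to exchange more information. The goal may also be impossible. We settle this question for networks described by Jacobian bounds, when each link has its own time-varying delay and the gain and effort must be independent of the delay bound. In this setting, a multiplex protocol with no communication comes arbitrarily close to the gain of every causal controller.

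### A. RELATED WORKS

*Network scalability and disturbance rejection.* Sufficient conditions for scalability are given in [3] for delay-free networks, in [4] for delayed networks and in [5] for platoons with integral action. Learned Razumikhin certificates are developed in [6]. Polynomial disturbances are rejected in [1] under a delay common to all links. Heterogeneous delays are treated in [2], but without uniformity in the network size, and both [1] and [2] leave scalable design under such delays open. The finite-step conditions of [7] are also necessary, but they concern the analysis of a given discrete-time network.

*Set-based and decentralised control.* For a single linear plant, controlled invariant sets [8] lead to static state feedback with near-optimal peak gain [9], [10]. Products of invariant sets give sufficient conditions for decentralised control [11], [12]. Exact conditions are known when the uncertainty ranges over all norm-bounded operators [13] or all interconnections satisfying integral constraints [14]. Those classes are much larger than delays, which can only reproduce values that a neighbour has actually taken. In [15], sparse controllers can outperform centralised ones because centralisation adds latency. Here the centralised controller has no such penalty.

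*Summary.* We know of no earlier result that compares agent-by-agent scalability conditions with the best causal controller for a delayed network.

### B. STATEMENT OF CONTRIBUTIONS

For networks described by Jacobian bounds, with matched polynomial disturbances and each agent measuring its full state:

**(i)** we show that a centralised controller which withstands delays up to a threshold independent of the network size yields a certificate made of one convex set per agent. With a larger threshold, order-preserving delays suffice (Proposition 1);

**(ii)** we turn any certificate into a decentralised multiplex protocol with almost the same gain, for any number of layers (Proposition 2 and Theorem 1);

**(iii)** we deduce an exact condition for scalability with delay-independent gain and effort, and identify the optimal gain (Corollary 1).

For known, time-invariant nonlinear agents with input constraints and noisy sampled outputs:

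**(iv)** we show that a centralised controller which handles all bounded delays and returns the network to rest can be replaced by a decentralised one, with almost the same bounds from rest (Theorem 2).

Using stale values to prove necessity goes back to Chazan and Miranker [16]. We also use the backward recursion of [8], a disturbance observer of the type in [17], and nonlinear damping [18]. The new step in (i) is to make every agent visit a set in which it could be held against its neighbours' earlier values, and then to average these sets.

Sections II and III give the preliminaries and the set-up. Section IV states the results and solves an example exactly. Section V concludes, and the main proofs are in the Appendix.

## II. MATHEMATICAL PRELIMINARIES

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced matrix norm, $\mathbb B$ for the closed unit ball, and $\mathrm{sat}$ for the projection onto $\mathbb B$.

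The support function of a nonempty bounded set $S$ is $\sigma_S(p):=\sup_{x\in S}p^{\mathsf T}x$. A nonnegative combination of support functions is the support function of a compact convex set $K$. This set is symmetric, meaning $K=-K$, exactly when $\sigma_K$ is even. It lies in $\gamma\mathbb B$ exactly when $\sigma_K(p)\le\gamma|p|$ for all $p$.

**Lemma 1.** *Let $K\subseteq\gamma\mathbb B$ be nonempty, compact, convex and symmetric, and let $\Pi$ be the projection onto $K$. For $\rho>0$, let $V$ be the norm with unit ball $K+\rho\mathbb B$. For $x\ne0$ put $\bar x:=x/V(x)$ and $\nu(x):=(\bar x-\Pi\bar x)/\rho$. Then:*

1. $|x|/(\gamma+\rho)\le V(x)\le|x|/\rho$;
2. $|\nu|=1$ *and* $\nu^{\mathsf T}\Pi\bar x=\sigma_K(\nu)$;
3. *$V$ is differentiable at $x$, with $\nabla V(x)=\nu/(\nu^{\mathsf T}\bar x)$ and $\rho\le\nu^{\mathsf T}\bar x\le\gamma+\rho$.*

*Proof.* The unit ball of $V$ lies between $\rho\mathbb B$ and $(\gamma+\rho)\mathbb B$, which gives 1. Its boundary points are at distance $\rho$ from $K$, so the projection inequality gives 2. A supporting hyperplane at $\bar x$ also supports the ball $\Pi\bar x+\rho\mathbb B$, and is therefore normal to $\nu$. Hence $V$ has a unique subgradient at $x$. Finally, $\nu^{\mathsf T}\bar x=\sigma_K(\nu)+\rho$. ∎

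## III. THE SET-UP

Let $x_i\in\mathbb R^n$ be the deviation of agent $i\in\{1,\dots,N\}$ from its desired solution. Its dynamics is

$$
\dot x_i=f_i(x_i,y_i,t)+B_i\big(u_i+\bar d_i(t)\big)+w_i(t),\qquad y_{ij}(t):=x_j\big(t-\tau_{ij}(t)\big). \tag{1}
$$

Here $y_i=(y_{ij})_{j\in\mathcal N_i}$, and the neighbour set $\mathcal N_i$ may contain $i$. We assume the following.

- The delays $\tau_{ij}:[0,\infty)\to[0,\tau_{\max}]$ are measurable, and initial histories are continuous. The delays are *order-preserving* if every $t-\tau_{ij}(t)$ is nondecreasing.
- The matrix $B_i$ has orthonormal columns. Any matrix of full column rank takes this form after a change of input coordinates. In [1], $B_i=I_n$.
- The disturbance $\bar d_i$ is an unknown polynomial of degree at most $m-1$, and is zero if $m=0$. The residual $w_i$ is measurable and bounded. We put $\|w\|_\infty:=\max_i\sup_t|w_i(t)|$.
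- For each $i$ we are given a nonempty compact convex set $\mathcal J_i$ of tuples $J=(A,(G_j)_{j\in\mathcal N_i})$ of $n\times n$ matrices. For a common $L>0$, all of them satisfy

$$
\|A\|+\sum_{j\in\mathcal N_i}\|G_j\|\le L. \tag{2}
$$

A function $f_i$ is *admissible* if it is measurable in $t$, is $C^1$ in $(x_i,y_i)$ with Jacobian in $\mathcal J_i$, and satisfies $f_i(0,0,t)=0$. Integrating the Jacobian along a ray shows that, at each point,

$$
f_i(x,y,t)=Ax+\sum_jG_jy_j\quad\text{for some }J\in\mathcal J_i. \tag{3}
$$

A *network* is specified by the data $(\mathcal N_i,B_i,\mathcal J_i)_{i\le N}$, and controllers must work for all admissible $f_i$. If each $\mathcal J_i$ is a single point, the plant is linear and known apart from its delays.

### A. MULTIPLEX ARCHITECTURE

A *decentralised multiplex protocol with $m$ layers* has the form

$$
u_i=h_{i,0}(x_i)+r_{i,1},\qquad \dot r_{i,k}=h_{i,k}(x_i)+r_{i,k+1},\quad k=1,\dots,m, \tag{4}
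$$

where $r_{i,m+1}:=0$ and the $h_{i,k}$ are globally Lipschitz. This is the architecture of [1] with no exchange of information in any layer. For $m=0$ it is a static local feedback.

### B. NETWORK SCALABILITY AND CENTRALISED BENCHMARK

We measure the initial error by

$$
\chi:=\max_i\Big(\sup_{-\tau_{\max}\le s\le0}|x_i(s)|+\sum_{k=1}^m\big|r_{i,k}(0)+\bar d_i^{(k-1)}(0)\big|\Big).
$$

**Definition 1.** A family of networks, each equipped with a protocol (4), is *scalable with gain $\gamma$ and effort $U$* if there are a constant $c_0$ and, for every $\tau_{\max}$, a rate $\lambda>0$ such that

$$
\begin{aligned}
\max_i|x_i(t)|&\le c_0e^{-\lambda t}\chi+\gamma\|w\|_\infty,\\
\max_i|u_i(t)+\bar d_i(t)|&\le c_0e^{-\lambda t}\chi+U\|w\|_\infty
\end{aligned} \tag{5}
$$

for all $t\ge0$. The bounds must hold for every network of the family and all admissible dynamics, delays, disturbances and initial histories.

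The first line is the type of estimate proved in [1], here under heterogeneous delays. Only $\lambda$ may depend on $\tau_{\max}$.

A *scenario* is a choice of admissible $f_i$, of delays, and of residuals with $\|w\|_\infty\le1$.

**Definition 2.** A *centralised controller* is a map from scenarios to measurable inputs $u$ such that scenarios which agree on $[0,t)$ produce inputs which agree almost everywhere on $[0,t)$. It *achieves $(\gamma,U)$* against a class of delays if, from the zero history and with $\bar d=0$, every scenario with such delays gives

$$|x_i(t)|\le\gamma,\qquad |u_i(t)|\le U\qquad\text{for all } i \text{ and } t\ge0.$$

Every well-posed causal feedback defines such a map. The controller may use all past and present states, delays and disturbances, and may be tuned to the delay bound and the disturbance amplitude. It is not required to give convergence or to reject polynomials.

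### C. RUNNING EXAMPLE: CANCELLING A COUPLING BY COOPERATION

Consider a ring of $N\ge3$ agents with states $x_i=(\eta_i,\xi_i,\zeta_i)$ and coupling strength $\alpha\ge0$:

$$
\begin{aligned}
\dot\eta_i&=\xi_i+\alpha\big[\xi_{i-1}(t-\tau_{i,i-1}(t))-\zeta_{i+1}(t-\tau_{i,i+1}(t))\big]+w_{i,1},\\
\dot\xi_i&=u_{i,1}+\bar d_{i,1}+w_{i,2},\qquad \dot\zeta_i=u_{i,2}+\bar d_{i,2}+w_{i,3}.
\end{aligned} \tag{6}
$$

Agent $i+1$ can shield agent $i$ by copying agent $i-1$. With $\bar d=0$, take

$$u_{i,1}=-\eta_i-2\xi_i,\qquad u_{i+1,2}=u_{i-1,1}+\xi_{i-1}-\zeta_{i+1}.$$

Then $D_i:=\xi_{i-1}-\zeta_{i+1}$ satisfies $\dot D_i=-D_i+w_{i-1,2}-w_{i+1,3}$, so $|D_i|\le2$ from rest.

Suppose that all links share one delay $\tau(t)$, as in [1]. Then $(\eta_i,\xi_i)$ is a stable linear system driven by $w_i$ and $\alpha D_i(t-\tau(t))$. Cooperation therefore gives bounds independent of $N$ and $\tau_{\max}$ for every $\alpha$. Section IV-C determines what is possible when the delays differ.

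## IV. MAIN METHODOLOGICAL RESULTS

### A. NECESSARY AND SUFFICIENT CONDITIONS FOR SCALABILITY

**Definition 3.** A *$(\gamma,U)$-certificate* for a network consists of a number $\Delta>0$ and nonempty compact convex symmetric sets $K_i\subseteq\gamma\mathbb B$ whose support functions $\sigma_i$ satisfy

$$
\frac{\sigma_i(p+\Delta A^{\mathsf T}p)-\sigma_i(p)}{\Delta}+\sum_{j\in\mathcal N_i}\sigma_j(G_j^{\mathsf T}p)+|p|\le U|B_i^{\mathsf T}p| \tag{C}
$$

for all $i$, all $J\in\mathcal J_i$ and all $p\in\mathbb R^n$.

**Remark 1.** Condition (C) is affine in the unknowns $\sigma_i$ and $U$. Its first two terms play the roles of the matrix measure and the coupling norms in conditions C2 and C3 of [1]. Here the norms are free, and the feedback is not fixed in advance.

Given $\gamma>0$, $U\ge0$ and $\varepsilon\in(0,1]$, define

$$
\begin{gathered}
\delta:=\frac\varepsilon7,\qquad \rho:=\frac{\delta\gamma}{1+L\gamma},\qquad \Delta:=\frac{\rho}{1+L\gamma+U},\\
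P:=\Big\lfloor\Big(1+\frac{4\gamma}\rho\Big)^n\Big\rfloor,\qquad M:=\Big\lceil\frac{2\gamma}{\delta\Delta}\Big\rceil,\qquad E:=\Big\lceil\frac{L\gamma}\delta\Big\rceil.
\end{gathered} \tag{7}
$$

Note that $L\rho\le\delta$, $\rho\le\delta\gamma$ and $(1+\delta)/(1-3\delta)\le1+\varepsilon$. The two delay thresholds are

$$
\tau_1:=2PM\Delta\le\frac{42\gamma}{\varepsilon}\Big(\frac{35(1+L\gamma)}{\varepsilon}\Big)^n,\qquad \tau_2:=PM\Delta\,(2^PPM)^E. \tag{8}
$$

Neither depends on $N$ or on the topology.

**Proposition 1.** *Suppose that a centralised controller for a network (1) achieves $(\gamma,U)$ against either*

- *(a) all delays bounded by $\tau_1$, or*
- *(b) all order-preserving delays bounded by $\tau_2$.*

*Then the network has a $((1+\varepsilon)\gamma,(1+\varepsilon)U)$-certificate, with $\Delta$ as in (7).*

**Proposition 2.** *Suppose that every network of a family with common $L$ has a $(\gamma,U)$-certificate. For every $m\ge0$ and $\varepsilon\in(0,1]$, there are protocols (4) that make the family scalable with gain $(1+\varepsilon)\gamma$. For $m=0$ the effort is $(1+\varepsilon)U$. In general, the effort, $c_0$ and the Lipschitz constants of the $h_{i,k}$ are bounded in terms of $(L,\gamma,U,\varepsilon,m)$ alone.*

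The proofs are in Appendices A and B, and the protocol is given explicitly in (13). Applying the propositions in turn gives the main result.

**Theorem 1.** *Consider a family of networks (1) with common $n$ and $L$, of arbitrary sizes and topologies. Suppose that each has a centralised controller achieving $(\gamma,U)$ against all delays bounded by $\tau_1$, or against all order-preserving delays bounded by $\tau_2$.*

*Then, for every $m\ge0$, decentralised multiplex protocols with $m$ layers make the family scalable with gain $(1+\varepsilon)^2\gamma$, for all bounded delays. For $m=0$ the protocols are static and the effort is $(1+\varepsilon)^2U$.*

**Corollary 1.** *For a family of networks (1) with common $n$ and $L$, and any $m\ge0$, the following are equivalent.*

1. *For some $(\gamma,U)$, every network has, for every $\tau_{\max}$, a centralised controller achieving $(\gamma,U)$ against order-preserving delays bounded by $\tau_{\max}$.*
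2. *For some $(\gamma,U)$, every network has a $(\gamma,U)$-certificate.*
3. *For some $(\gamma,U)$, protocols (4) with $m$ layers make the family scalable with gain $\gamma$ and effort $U$.*

*The infimum of the possible $\gamma$, with $U$ free, is the same in all three statements. In particular, it does not depend on $m$.*

*Proof.* Propositions 1 and 2 give $1\Rightarrow2\Rightarrow3$, with arbitrarily small loss in $\gamma$. A protocol as in 3, started with $r(0)=0$, is a centralised controller, and it achieves $(\gamma,U)$ by (5). ∎

For identical agents, one ring or torus determines a design for all topologies.

**Corollary 2.** *Consider networks whose agents share the same $B$ and $\mathcal J$, with agent $i$ having neighbours $\pi_1(i),\dots,\pi_d(i)$. Suppose that one such network, in which each $\pi_k$ is a permutation, has a $(\gamma,U)$-certificate. Then, for every $m$ and $\varepsilon$, a single protocol (4), identical for all agents, makes the family of all these networks scalable with gain $(1+\varepsilon)\gamma$.*

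*Proof.* Average (C) over $i$, with $J$ and $p$ fixed. Since the $\pi_k$ are permutations, $\sigma:=N^{-1}\sum_i\sigma_i$ satisfies (C) in place of every $\sigma_i$ and $\sigma_j$. This is a certificate for any wiring, and (13) is then the same for all agents. ∎

**Remark 2.** If the $\mathcal J_i$ are polytopes, certificates can be computed to any fixed accuracy by a convex program whose number of variables is proportional to $N$. See Appendix D.

**Remark 3.** The thresholds (8) are large and have not been optimised. Proposition 1 uses independent delays that can hold and skip values. It makes no claim for constant or slowly varying delays. It also does not exclude centralised designs whose gain or effort grows without bound as $\tau_{\max}$ increases.

### B. KNOWN NONLINEAR AGENTS AND OUTPUT FEEDBACK

Part of Theorem 1 survives without convexity or state measurements. Consider a finite network

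$$
\dot x_i=F_i(x_i,y_i,u_i)+w_i,\qquad u_i\in\mathcal U_i,\qquad o_i(l)=g_i(x_i(lT_s))+\mu_i(l). \tag{9}
$$

Here $y_i$ is as in (1), $F_i$ is locally Lipschitz, $g_i$ is continuous, $\mathcal U_i$ is compact and $T_s>0$ is the sampling period. The history is zero.

A *digital controller* applies on $[lT_s,(l+1)T_s)$ a constant input that is an arbitrary function of $o(0),\dots,o(l)$. It is *decentralised* if each $u_i$ depends only on the samples of $o_i$. A *$\bar w$-scenario* consists of measurable delays with any finite bound, together with measurable disturbances and noises satisfying $|w_i|,|\mu_i|\le\bar w$.

**Theorem 2.** *Let $\mathcal X_1,\dots,\mathcal X_N$ be bounded sets. Suppose that one digital controller for (9) has the following properties:*

- *(H1) in every $\bar w$-scenario, $x_i(t)\in\mathcal X_i$ for all $i$ and $t\ge0$;*
- *(H2) $x(t)\to0$ in every $\bar w$-scenario whose disturbances, noises and delays vanish from some time on.*

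*Then, for every $\varepsilon\in(0,\bar w)$, a decentralised digital controller with the same period and input constraints ensures $x_i(t)\in\mathcal X_i+\varepsilon\mathbb B$ for all $i$ and $t\ge0$, in every $(\bar w-\varepsilon)$-scenario.*

The proof is in Appendix C.

**Remark 4.** With $\mathcal X_i=\gamma\mathbb B$, Theorem 2 preserves bounds that are uniform in $N$. Its conclusion is weaker than that of Theorem 1. It does not assert convergence, and each local controller contains a model of the whole network.

### C. RUNNING EXAMPLE (CONTINUED)

Let $e_1,e_2,e_3$ be the coordinate vectors. In (6) we have $A^{\mathsf T}p=p_1e_2$ and $B_i^{\mathsf T}p=(p_2,p_3)$. Take $p=e_1$ in (C), and use $\sigma_i(e_1+\Delta e_2)\ge\sigma_i(e_1)-\Delta\sigma_i(e_2)$ and $\sigma_{i+1}\ge0$. This gives

$$\sigma_i(e_2)\ge1+\alpha\,\sigma_{i-1}(e_2).$$

Summing around the ring shows that a certificate requires $\alpha<1$ and $\gamma\ge1/(1-\alpha)$.

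Conversely, let $\alpha<1$ and $X:=1/(1-\alpha)$. Let every $K_i$ be the segment with endpoints $\pm X(-\Delta,1,0)$, so that $\sigma_i(p)=X|p_2-\Delta p_1|$. The left side of (C) is

$$
\frac X\Delta\big(|p_2|-|p_2-\Delta p_1|\big)+\alpha X|p_1|+|p|\le\frac{2X}\Delta|p_2|-|p_1|+|p|\le\Big(1+\frac{2X}\Delta\Big)|B_i^{\mathsf T}p|.
$$

This is a certificate with $\gamma=X\sqrt{1+\Delta^2}$, for any $\Delta>0$.

By Corollary 1, for $\alpha<1$ the infimum of the delay-independent gain over all causal controllers with delay-independent effort is exactly $1/(1-\alpha)$. Decentralised protocols approach it while rejecting polynomials of any prescribed degree. For $\alpha\ge1$, no controller achieves bounds $(\gamma,U)$ independent of the delays.

With a common delay, Section III-C obtained such bounds for every $\alpha$. Heterogeneous delays therefore change which networks can be controlled in this way.

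## V. CONCLUSIONS AND FUTURE WORK

For networks described by Jacobian bounds, condition (C) decides whether any causal controller can achieve gain and effort independent of the network size and of heterogeneous delays. When it holds, decentralised multiplex protocols approach the optimal gain and reject matched polynomial disturbances. The comparison with centralised control already holds at a finite delay bound that is independent of the network size.

Three questions remain open: the true order of the thresholds (8), an analogue of Theorem 1 under output feedback, and the value of communication when performance is measured by relative errors between agents.

## APPENDIX

### A. PROOF OF PROPOSITION 1

A maximal $\rho/2$-separated subset of $\gamma\mathbb B$ has at most $P$ points, by comparison of volumes. Hence $\gamma\mathbb B$ can be partitioned into at most $P$ *cells* of diameter at most $\rho$. A *region* is a nonempty union of cells.

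We construct one scenario on consecutive *steps* of length $\Delta$. A scenario constructed up to time $t$ can be completed with zero delays and residuals. By causality, the state up to time $t$ does not depend on the completion. We may therefore choose each step using the states reached so far, and the bounds $|x_i|\le\gamma$, $|u_i|\le U$ hold throughout.

**1) Moves.** Fix an agent $i$ and nonempty sets $Y_j\subseteq\gamma\mathbb B$ for $j\in\mathcal N_i$. A *move* is a triple $(J,y,w)$ with $J\in\mathcal J_i$, $y_j\in Y_j$ and $|w|\le1$.

Suppose that there are times $s_j$, no later than the start of the step, with $|x_j(s_j)-y_j|\le\rho$. Part 3 provides these times. To *play* the move, take $f_i$ linear with Jacobian $J$ during the step, and set $w_i=w$ and $\tau_{ij}(t)=t-s_j$.

Let $x$ and $x^+$ be the states of agent $i$ at the start and end of the step. Since $|\dot x_i|\le1+L\gamma+U$, the state stays within $\rho$ of $x$. Integrating (1), and using (2) and $L\rho\le\delta$, gives

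$$
x^+\in x+\Delta\Big(Ax+\sum_jG_jy_j+w+\mathcal D_i\Big),\qquad \mathcal D_i:=UB_i\mathbb B+\delta\mathbb B. \tag{10}
$$

This holds whatever the controller does and whatever moves are played at other agents.

**2) Rounds.** For a region $Z$, put $S_0:=Z$. Let $S_l$ be the set of $x\in Z$ such that, for every move, the set on the right of (10) meets $S_{l-1}$. Say that $Z$ *withstands* $Y=(Y_j)$ if $S_M\ne\emptyset$. In that case $S_0,\dots,S_M$ are all nonempty, and every larger region also withstands $Y$.

If $x\in Z\setminus S_l$ with $l\ge1$, some move forces $x^+\notin S_{l-1}$. Consequently, if $Z$ does not withstand $Y$, the agent can be forced out of $Z$ within $M$ steps from any point of $Z$.

A *round* consists of $P$ blocks of $M$ steps. At the start of each block, let $Z$ be the union of the cells occupied by agent $i$ at the step boundaries of the round so far, including the present one. If $Z$ does not withstand $Y$, force the agent out of $Z$ during the block. Play arbitrary moves in all remaining steps.

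Each forced exit adds a cell, because the agent remains in $\gamma\mathbb B$. The round starts with one cell, so at most $P-1$ blocks contain a forced exit. Therefore *the region visited during the round withstands $Y$*.

Rounds are played at all agents simultaneously. This is why the construction does not become longer as $N$ grows.

**3) Epochs.** We play $E$ consecutive epochs. Put $Y_j^0:=\{0\}$. All rounds of epoch $k$ use the input sets $Y_j^{k-1}$. After that epoch, we choose $Y_i^k$ to be a region visited by agent $i$ in one of its rounds. Thus $Y_i^k$ withstands $(Y_j^{k-1})_{j\in\mathcal N_i}$. In epoch 1, every move is played with $s_j=0$.

In case (a), each epoch is one round. Every $y_j\in Y_j^k$ shares a cell with a state of agent $j$ in epoch $k$. This provides the times $s_j$ for epoch $k+1$, with delays at most $2PM\Delta=\tau_1$.

In case (b), put $R:=2^PPM$ and let epoch $k$ contain $R^{E-k}$ rounds. Choose $Y_j^k$ to be a region that occurs most often as the visited region of agent $j$. For $k<E$, it occurs in at least

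$$R^{E-k}/2^P=PM\,R^{E-k-1}$$

rounds. This is the number of steps in epoch $k+1$. At the $q$-th step of that epoch, take $s_j$ in the $q$-th of these rounds. The times $s_j$ are then nondecreasing on every link, so the delays preserve order. The whole construction lasts at most $PM\Delta R^E=\tau_2$, which also bounds the delays.

**4) Averaging.** Fix $i$ and $k\ge1$. Let $S_0,\dots,S_M$ be the nonempty sets of part 2 for $Z=Y_i^k$ and the inputs $Y_j^{k-1}$. For every $x\in S_l$ and every move,

$$x+\Delta\Big(Ax+\sum_jG_jy_j+w\Big)\in S_{l-1}-\Delta\mathcal D_i.$$

Fix $J$, multiply by $p^{\mathsf T}$, and take suprema over $x$, $y$ and $w$:

$$
\frac{\sigma_{S_l}(p+\Delta A^{\mathsf T}p)-\sigma_{S_{l-1}}(p)}\Delta+\sum_j\sigma_{Y_j^{k-1}}(G_j^{\mathsf T}p)+(1-\delta)|p|\le U|B_i^{\mathsf T}p|. \tag{11}
$$

Define $\sigma_i^k:=M^{-1}\sum_{l=1}^M\sigma_{S_l}$ and $\sigma_i^0:=0$. Since $S_l\subseteq Y_i^k$, we have $\sigma_i^k\le\sigma_{Y_i^k}$. By the choice of $M$,

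$$
\frac1M\sum_{l=1}^M\sigma_{S_{l-1}}(p)=\sigma_i^k(p)+\frac{\sigma_{S_0}(p)-\sigma_{S_M}(p)}M\le\sigma_i^k(p)+\delta\Delta|p|.
$$

Averaging (11) over $l$ therefore gives

$$
\frac{\sigma_i^k(p+\Delta A^{\mathsf T}p)-\sigma_i^k(p)}\Delta+\sum_j\sigma_j^{k-1}(G_j^{\mathsf T}p)+(1-2\delta)|p|\le U|B_i^{\mathsf T}p|. \tag{12}
$$

Next put $\bar\sigma_i:=E^{-1}\sum_{k=1}^E\sigma_i^k$. The average of $\sigma_j^{k-1}$ over $k$ equals $\bar\sigma_j-\sigma_j^E/E$, and

$$\frac1E\sum_j\sigma_j^E(G_j^{\mathsf T}p)\le\frac{L\gamma}E|p|\le\delta|p|.$$

Averaging (12) over $k$ shows that the $\bar\sigma_i$ satisfy (C) with the term $|p|$ replaced by $(1-3\delta)|p|$. Finally, average this inequality at $p$ and $-p$, and divide by $1-3\delta$. The even support functions

$$\sigma_i(p):=\frac{\bar\sigma_i(p)+\bar\sigma_i(-p)}{2(1-3\delta)}$$

satisfy (C) with $U/(1-3\delta)$ in place of $U$, and are bounded by $\gamma|p|/(1-3\delta)$. Since $1/(1-3\delta)\le1+\varepsilon$, they form the required certificate. ∎

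### B. PROOF OF PROPOSITION 2

Take $\delta$ and $\rho$ from (7), and put $\hat\gamma:=(1+\delta)\gamma$ and $\theta:=1-3\delta$. Let $V_i$ and $\nu_i$ be given by Lemma 1 for $K_i$. Write $b_i(x):=B_i^{\mathsf T}\nu_i(x)$.

Put $a_k:=\binom mk$, so that $a_0=1$ and $a_{m+1}=0$. For a constant $\kappa\ge0$ fixed below, define $v_i(0):=0$ and

$$
\begin{aligned}
v_i(x)&:=-V_i(x)\big[U\,\mathrm{sat}\big(Ub_i(x)/\delta\big)+\kappa\,b_i(x)\big],\\
h_{i,k}(x)&:=a_kv_i(x)-a_{k+1}B_i^{\mathsf T}x,\qquad k=0,\dots,m.
\end{aligned} \tag{13}
$$

The map $v_i$ is positively homogeneous. It is bounded and Lipschitz on the unit sphere of $V_i$, because projections are nonexpansive. By Lemma 1, it is therefore globally Lipschitz, with a constant depending only on $\gamma,\rho,U,\delta$ and $\kappa$.

**1) A local inequality.** Let $x\ne0$, and suppose that $V_i(x)\le\bar V$ and $V_j(y_j)\le\bar V$ for all $j\in\mathcal N_i$. Writing $\nu=\nu_i(x)$ and $b=b_i(x)$, we claim that

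$$
\nu^{\mathsf T}\big(f_i(x,y,t)+B_iv_i(x)\big)\le-(1-2\delta+\kappa|b|^2)V_i(x)+L\hat\gamma\big(\bar V-V_i(x)\big). \tag{14}
$$

By (3), it suffices to treat a linear $f_i$ with Jacobian $J\in\mathcal J_i$.

First let $V_i(x)=\bar V=1$. By Lemma 1, $x=x_0+\rho\nu$ with $x_0\in K_i$ and $\nu^{\mathsf T}x_0=\sigma_i(\nu)$. Hence the first term of (C) at $p=\nu$ is at least $\nu^{\mathsf T}Ax_0$. Since $y_j\in K_j+\rho\mathbb B$,

$$
\nu^{\mathsf T}\Big(Ax+\sum_jG_jy_j\Big)\le\nu^{\mathsf T}Ax_0+\sum_j\sigma_j(G_j^{\mathsf T}\nu)+L\rho\le U|b|-1+\delta.
$$

Also $U\,b^{\mathsf T}\mathrm{sat}(Ub/\delta)\ge U|b|-\delta$. These two inequalities give (14) in this case, and homogeneity gives it whenever $\bar V=V_i(x)$.

In general, replace each $y_j$ by $(V_i(x)/\bar V)y_j$. This changes $y_j$ by at most $\hat\gamma(\bar V-V_i(x))$, so (2) gives (14).

**2) The layers.** Define

$$z_{i,k}:=r_{i,k}+\bar d_i^{(k-1)}-a_kB_i^{\mathsf T}x_i,\qquad k=1,\dots,m+1.$$

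Then $z_{i,m+1}=0$. Using (1), (4), (13) and $B_i^{\mathsf T}B_i=I$, we obtain

$$
u_i+\bar d_i=v_i(x_i)+z_{i,1},\qquad \dot z_{i,k}=z_{i,k+1}-a_kz_{i,1}-a_kB_i^{\mathsf T}(f_i+w_i). \tag{15}
$$

For $m\ge1$, the linear system for $z_i=(z_{i,1},\dots,z_{i,m})$ has characteristic polynomial $(s+1)^m$ in each input channel. Thus, for a constant $c$ depending only on $m$,

$$
|z_i(t)|\le ce^{-t/2}|z_i(0)|+c\int_0^te^{-(t-s)/2}|f_i+w_i|\,ds. \tag{16}
$$

Moreover, $|z_i(0)|\le2^m\chi$. Set $\Gamma:=c(5+8L\hat\gamma)$ and $\kappa:=\Gamma^2/(4\delta)$. For $m=0$, set $\Gamma=\kappa=0$. The protocol does not depend on $\tau_{\max}$.

**3) Comparison.** Given $\tau_{\max}$, choose $\lambda\in(0,1/4]$ so that

$$
e^{\lambda\tau_{\max}}\le2,\qquad \hat\gamma\big(\lambda+L(e^{\lambda\tau_{\max}}-1)\big)<\theta. \tag{17}
$$

For any $C>\max\{1/\rho,2^m\}\chi$, define

$$\beta(t):=Ce^{-\lambda t}+\|w\|_\infty/\theta.$$

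We claim that $V_i(x_i(t))<\beta(t)$ for all $i$ and $t$. This holds on the initial history. Suppose that equality first occurs at a time $t_1>0$, for agent $i$.

For $0\le s\le t\le t_1$ we have

$$|f_i+w_i|(s)\le(2L\hat\gamma+1)\beta(s),\qquad \beta(s)\le e^{(t-s)/4}\beta(t).$$

Hence (16) gives $|z_{i,1}(t)|\le\Gamma\beta(t)$ on $[0,t_1]$.

Write $V=V_i(x_i(t))$, which is positive near $t_1$. Completing the square gives

$$b^{\mathsf T}z_{i,1}-\kappa|b|^2V\le\delta\beta(t)^2/V.$$

For $m=0$ this is immediate, since the left side is zero. Apply (14) with $\bar V=\beta(t-\tau_{\max})$ and use (15). For almost every $t<t_1$ close to $t_1$,

$$
\nu^{\mathsf T}\dot x_i\le-(1-2\delta)V+\frac{\delta\beta(t)^2}V+L\hat\gamma\big(\beta(t-\tau_{\max})-V\big)+\|w\|_\infty.
$$

The right side is continuous in $t$. At $t_1$ it equals

$$-Ce^{-\lambda t_1}\big[\theta-L\hat\gamma(e^{\lambda\tau_{\max}}-1)\big],$$

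which is less than $\hat\gamma\dot\beta(t_1)<0$ by (17). By part 3 of Lemma 1, $\dot V<\dot\beta$ almost everywhere on an interval ending at $t_1$. This is impossible, because $V-\beta$ is negative on that interval and zero at $t_1$. The claim follows.

Consequently, for all $t\ge0$,

$$|x_i(t)|\le\hat\gamma\beta(t),\qquad |u_i(t)+\bar d_i(t)|\le(U+\kappa+\Gamma)\beta(t).$$

Let $C$ decrease to $\max\{1/\rho,2^m\}\chi$. We obtain (5) with gain $\hat\gamma/\theta\le(1+\varepsilon)\gamma$ and effort $(U+\kappa+\Gamma)/\theta$. For $m=0$, the effort is at most $(1+\varepsilon)U$. ∎

### C. PROOF OF THEOREM 2

By uniform continuity, choose $\delta\in(0,\min\{1,\varepsilon/2\}]$ with the following property. For states in the sets $\mathcal X_j+4\mathbb B$ and inputs in $\mathcal U_i$, changing each state argument by at most $3\delta$ changes $F_i$ and $g_i$ by at most $\varepsilon$. Partition each $\mathcal X_i$ into finitely many cells of diameter at most $\delta$.

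**1) A maximal history.** Run the given controller. Among all finite initial segments of $\bar w$-scenarios, choose one that maximises the number of visited pairs (agent, cell). Continue it with zero disturbances, noises and delays. By (H2), there is a later sampling time $T$ at which the states $\hat x_i:=x_i(T)$ satisfy $|\hat x_i|\le\delta$. Call the segment on $[0,T)$ the *stored history*.

Let $Z_i\subseteq\mathcal X_i$ consist of $0$ and one attained state from each cell visited by agent $i$ in the stored history. By (H1) and maximality, no continuation visits a new cell. Thus every $\bar w$-scenario that begins with the stored history satisfies

$$\operatorname{dist}(x_i(t),Z_i)\le\delta\qquad\text{for all } i \text{ and } t. \tag{18}$$

**2) The local controllers.** Agent $i$ runs a private copy of the given controller, which has already received the measurements of the stored history. It also simulates all agents $j\ne i$, starting from $\hat x_j$, with $y_j=0$ and no disturbance or noise.

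At each sample, the copy receives the real measurement $o_i$ and the simulated measurements of the others. Its $i$-th output drives the real agent, and its other outputs drive the simulation. If the simulation ceases to exist, a fixed input is applied; part 3 shows that this never happens. The resulting controller is decentralised.

**3) The bound.** Consider the real network under these controllers in a $(\bar w-\varepsilon)$-scenario. Suppose that $\operatorname{dist}(x_j(t),Z_j)\le3\delta$ for all $j$ and $t\le t_1$.

Fix $i$. Let $\tilde y_{ij}(t)$ be a nearest point of the finite set $Z_j$ to $y_{ij}(t)$, with ties broken in a fixed order. Define

$$
\begin{aligned}
\tilde w_i&:=w_i+F_i(x_i,y_i,u_i)-F_i(x_i+\hat x_i,\tilde y_i,u_i),\\
\tilde\mu_i&:=\mu_i+g_i(x_i)-g_i(x_i+\hat x_i).
\end{aligned}
$$

Both have norm at most $\bar w$.

Continue the stored history on $[T,T+t_1]$ as follows. Agent $i$ receives $\tilde w_i$ and $\tilde\mu_i$, shifted by $T$. Its links read the times at which the values $\tilde y_{ij}$ were attained. Every other agent has no disturbance or noise, and its links read time $0$. After $T+t_1$, set all disturbances, noises and delays to zero. This is a $\bar w$-scenario, with delays bounded by $T+t_1$.

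By induction over the samples and uniqueness of solutions, the state of agent $i$ at time $T+t$ in this scenario is $x_i(t)+\hat x_i$, for $t\le t_1$. The other states coincide with the simulation run by agent $i$. Hence (18) gives $\operatorname{dist}(x_i(t),Z_i)\le2\delta$ on $[0,t_1]$.

This holds for every $i$, and the distances start at zero. By continuity they never reach $3\delta$. The solution is therefore global and remains in the sets $\mathcal X_i+2\delta\mathbb B\subseteq\mathcal X_i+\varepsilon\mathbb B$. ∎

### D. FULFILLING (C) VIA OPTIMISATION

Let the $\mathcal J_i$ be polytopes. The left side of (C) is convex in $J$, so only their vertices need to be checked.

Fix $\gamma$, $U$, $\Delta$ and $\delta\in(0,1)$, and put $\Lambda:=2\gamma/\Delta+L\gamma+U$. Choose a finite $\delta/\Lambda$-net $\mathcal P$ of the unit sphere. For unknown vectors $q_{i,p}\in\gamma\mathbb B$, $p\in\mathcal P$, define $s_i(v):=\max_{p\in\mathcal P}|v^{\mathsf T}q_{i,p}|$. For every $i$, every $p\in\mathcal P$ and every vertex $J$, impose

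$$
\frac{s_i(p+\Delta A^{\mathsf T}p)-p^{\mathsf T}q_{i,p}}\Delta+\sum_js_j(G_j^{\mathsf T}p)+1\le U|B_i^{\mathsf T}p|. \tag{19}
$$

These constraints are convex in $Nn|\mathcal P|$ scalar variables, and $|\mathcal P|$ does not depend on $N$.

If a $(\gamma,U)$-certificate with this $\Delta$ exists, let $q_{i,p}$ maximise $p^{\mathsf T}x$ over $K_i$. Then $s_i\le\sigma_i$, so (19) is feasible.

Conversely, suppose that (19) holds. Since $p^{\mathsf T}q_{i,p}\le s_i(p)$, the functions $s_i$ satisfy (C) on $\mathcal P$. The difference between the two sides of (C) is $\Lambda$-Lipschitz on the unit sphere, so it is at most $\delta$ there. By homogeneity, the functions $s_i/(1-\delta)$ define a $(\gamma/(1-\delta),U/(1-\delta))$-certificate.
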